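\documentclass[final]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\tl}{\widetilde{\lambda}}

\begin{document}

\title[Spectra of systems with a given neutral term]{On the spectra assignable to neutral type systems with a given neutral term}
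\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear neutral type systems with one discrete delay in the neutral term and square integrable distributed kernels, and we describe all the spectra compatible with a given matrix of the neutral term. This matrix may have any Jordan structure and may be singular. The characteristic determinants fill an explicit affine space of entire functions. A system with any number of inputs satisfies the rank conditions of exact controllability if and only if distributed feedback assigns every element of this space. For a nonsingular matrix the description becomes a list of $\ell_{2/r}$ conditions on the symmetric functions of clusters of eigenvalues. We also determine what a spectrum reveals about the Jordan structure of the matrix.
\end{abstract}

\maketitle

\section{Introduction}

A finite dimensional linear system is controllable exactly when state feedback can give it any spectrum \cite{Wonham}. For a system with delays, a natural class of feedback laws produces only some spectra. Before looking for an analogue of this theorem one must therefore know which spectra are possible at all.

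We study this matter for the equation
\begin{equation}\label{system}
\dot z(t)=A_{-1}\dot z(t-1)+\int_{-1}^0A_2(\theta)\dot z(t+\theta)\dd\theta+\int_{-1}^0A_3(\theta)z(t+\theta)\dd\theta+Bu(t),
\end{equation}
where $z(t)\in\Cset^n$, $u(t)\in\Cset^m$, the matrices $A_{-1}$, $B$ are constant and $A_2$, $A_3$ have entries in $L_2(-1,0)$. By its \emph{spectrum} we mean the family of zeros, counted with multiplicity, of the determinant of
$$
\Delta(\lambda)=\lambda I-\lambda\e^{-\lambda}A_{-1}-\lambda\int_{-1}^0\e^{\lambda\theta}A_2(\theta)\dd\theta-\int_{-1}^0\e^{\lambda\theta}A_3(\theta)\dd\theta .
$$
A \emph{regular feedback}
\begin{equation}\label{feedback}
u(t)=\int_{-1}^0F_2(\theta)\dot z(t+\theta)\dd\theta+\int_{-1}^0F_3(\theta)z(t+\theta)\dd\theta,
\end{equation}
where $F_2$, $F_3$ have entries in $L_2(-1,0)$, changes the kernels and leaves $A_{-1}$ fixed. The system is \emph{exactly controllable} if, for some $T$, every function in the Sobolev space $W_2^1(-1,0;\Cset^n)$ can be reached from zero as $z(T+\cdot)$ by an $L_2$ control. The criterion for this, given in \cite{RS07} and \cite[Theorem 1.1]{RSB15}, is
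\begin{equation}\label{rank}
\rank\,(\Delta(\lambda),\,B)=n,\qquad \rank\,(\mu I-A_{-1},\,B)=n\qquad\text{for all }\lambda,\mu\in\Cset .
\end{equation}
We use controllability only in the form \eqref{rank}.

Each nonzero eigenvalue $\mu$ of $A_{-1}$ gives rise to clusters of points of the spectrum near the numbers
$$
\tl_k^\mu=\ln|\mu|+\ii(\Arg\mu+2\pi k),\qquad k\in\Zset,
$$
see \cite{RSR05}. K.~V.~Sklyar, Rabah and G.~M.~Sklyar \cite{SRSnote,SRS} studied the inverse problem when all eigenvalues of $A_{-1}$ are simple and nonzero. They showed that distinct numbers quadratically close to $\{\tl_k^\mu\}$, together with $n$ further numbers, can be made characteristic roots by a free choice of $A_2$, $A_3$. They also prescribed all but finitely many null vectors of $\Delta$. For the feedback \eqref{feedback}, the roots attached to simple eigenvalues of $A_{-1}$ were moved inside circles of square summable radii in \cite{RSR08,RSB12}, for the purpose of stabilization. Assignment theorems for other distributed systems with a scalar control may be found in \cite{Russell,Sun,Ho}.

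Once $A_{-1}$ has Jordan blocks, quadratic closeness is no longer necessary, and if $A_{-1}$ is singular, there may be infinitely many roots outside the clusters. This suggests the following question, which we have not found in the literature:

\medskip\noindent
\textit{For an arbitrary matrix $A_{-1}$, which families of numbers are spectra of systems \eqref{system} with this neutral term, and for which systems can all of them be assigned by a regular feedback?}

\medskip
We answer both parts with no restriction on $A_{-1}$ or on the number of inputs. Although $\det\Delta$ depends nonlinearly on the kernels, the determinants fill an affine space, given by \eqref{class} below (Theorem~\ref{th:class}). Feedback reaches the whole of this space if and only if \eqref{rank} holds (Theorem~\ref{th:feedback}). For $\det A_{-1}\ne0$ the answer can be read from the roots: the $j$-th elementary symmetric function of the deviations in a cluster must form a sequence in $\ell_{2/r}$, where $r$ is the least number of Jordan blocks of $\mu$ whose sizes add up to at least $j$ (Theorem~\ref{th:roots}). Finally, the sets of spectra are ordered in the same way as the closures of similarity classes, and every spectrum singles out one most degenerate class (Theorem~\ref{th:order}). Eigenvectors are not prescribed here.

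The integers $r$ just mentioned are known from the perturbation theory of matrices, where they give the orders of vanishing of the coefficients of the characteristic polynomial (see \cite{MBO}). Our reduction to one input follows Heymann \cite{Heymann}. However, a regular feedback vanishes at high frequencies relative to the neutral term, so it cannot make $A_{-1}$ cyclic. We join the cyclic blocks of $A_{-1}$ by a gain which decays more slowly than all the data of the problem. The given kernels then become a compact perturbation, and the Fredholm alternative applies.

\section{Functional form of perturbation}

From now on $A=A_{-1}$. We write $\Cset_\pm=\{\pm\re\lambda>0\}$ and $H^p=H^p(\Cset_-)$. The standard facts on Hardy spaces used below are in \cite{Garnett}.

For integers $l,d\ge0$ and $0<p\le\infty$, let $E^p_{l,d}$ be the space of entire functions $f$ such that
$$
[f](\lambda)=\frac{|f(\lambda)|}{(1+|\lambda|)^l\max\{1,\e^{-d\re\lambda}\}}
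$$
is bounded in $\Cset$ and belongs to $L_p$ on the imaginary axis. For $f$ regarded as an element of $E^p_{l,d}$ we put $f^\flat=\e^{d\lambda}(\lambda-1)^{-l}f$.

\begin{lemma}\label{lem:E}
Let $f\in E^p_{l,d}$, $p<\infty$. Then $f^\flat\in H^p$ and $(\lambda+1)^{-l}f\in H^p(\Cset_+)$. For every $R$ the numbers $\sup\{[f](\lambda):|\lambda-2\pi\ii k|\le R\}$, $k\in\Zset$, form a sequence in $\ell_p$, and $[f](\lambda)\to0$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
This is the argument of Plancherel and P\'olya. Each of the two functions is bounded in its half-plane and has boundary values in $L_p$, so it lies in the Hardy space. Hence $[f]^p$ is integrable over every vertical strip, and the subharmonicity of $|f|^p$ gives the assertion on $\ell_p$. In particular the boundary values tend to zero at infinity. The last assertion now follows from the Poisson formula.
\end{proof}

Consequently the spaces $E^p_{l,d}$ increase with $p$ and are invariant under translations of $\lambda$. When functions are multiplied, the indices $l$, $d$ and $1/p$ add up.

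By the Paley--Wiener theorem, $E^2_{0,1}$ consists of the functions $\int_{-1}^0\e^{\lambda\theta}\phi(\theta)\dd\theta$, $\phi\in L_2$. Put $\cL=E^2_{1,1}$. If $f\in\cL$ and $h=(1-\e^{-\lambda})/\lambda$, then $(f-f(0)h)/\lambda\in E^2_{0,1}$, so that $\cL=\lambda E^2_{0,1}+E^2_{0,1}$. Thus the characteristic matrices with neutral term $A$ are exactly the matrices
\begin{equation}\label{Delta}
\Delta=\lambda(I-\e^{-\lambda}A)-K,\qquad K\in\cL^{n\times n},
\end{equation}
and the feedback \eqref{feedback} replaces $\Delta$ by $\Delta-BF$ with an arbitrary $F\in\cL^{m\times n}$. Note that $1,\e^{-\lambda}\in\cL$.

Introduce the notation
$$
\omega=(\lambda-1)\e^{-\lambda},\qquad \tau=\frac{\lambda+1}{\omega}=\frac{\lambda+1}{\lambda-1}\,\e^{\lambda},\qquad \cK_d=H^2\ominus\tau^dH^2 .
$$
The function $\tau$ is inner in $\Cset_-$. On the imaginary axis $\cK_d=H^2\cap\tau^dH^2(\Cset_+)$, so Lemma~\ref{lem:E} gives
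\begin{equation}\label{Kd}
\omega^{-d}E^2_{d,d}\subset\cK_d .
\end{equation}
The two factors of $\tau$ give the orthogonal decomposition
\begin{equation}\label{K1}
\cK_1=\Big\{\int_0^1\e^{\lambda\theta}\phi(\theta)\dd\theta:\ \phi\in L_2(0,1)\Big\}\oplus\Cset\,\frac{\e^\lambda}{\lambda-1}.
\end{equation}
Hence $\omega\cK_1=\cL$, and \eqref{Delta} may be written as
\begin{equation}\label{Delta1}
\Delta=\omega(\tau I-A-K_1),\qquad K_1=\omega^{-1}(K+I+\e^{-\lambda}A)\in\cK_1^{n\times n}.
\end{equation}

Let $\cH_0$ be the set of functions which are holomorphic in $\Cset_-$, continuous in $\overline{\Cset}_-$ and tend to zero at infinity. We call
$$
\eps(\lambda)=\int_0^1\e^{\lambda\theta}\phi(\theta)\dd\theta,\qquad\phi\in L_2(0,1),
$$
a \emph{majorant} if $\re\eps>0$ in $\overline{\Cset}_-$ and $(\lambda-1)^{-1}\in\eps\cH_0$. A majorant belongs to $\cK_1\cap\cH_0$, and $\e^{-\lambda}\eps\in E^2_{0,1}$. Having positive real part, it is an outer function. Therefore
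\begin{equation}\label{outer}
h\in H^\infty,\quad |h|\le C|\eps|^r\ \text{ a.e. on the imaginary axis}\quad\Longrightarrow\quad h\in\eps^rH^\infty .
\end{equation}

\begin{lemma}\label{lem:majorant}
Let finitely many functions $f\in E^{2/r}_{l,d}$ be given, each with its own integers $r\ge1$, $l$, $d$. Then there is a majorant $\eps$ such that $f^\flat\in\eps^r\cH_0$ for each of them. For given $R>0$ and $\{\beta_k\}\in\ell_2$ one can also achieve that $|\eps(\lambda)|\ge|\beta_k|$ whenever $|\lambda-2\pi\ii k|\le R$ and $\re\lambda\le-1$.
\end{lemma}

\begin{proof}
Add to the list the function $1\in E^2_{1,0}$, for which $1^\flat=(\lambda-1)^{-1}$. Every sequence in $\ell_2$ is $o(\gamma_k)$ for some positive $\{\gamma_k\}\in\ell_2$. So, by Lemma~\ref{lem:E}, we can choose a positive $\{\gamma_k\}\in\ell_2$ with $\gamma_k=\gamma_{-k}\ge|\beta_k|$ such that $|f^\flat(\ii\xi)|=o(\gamma_k^r)$ for $|\xi-2\pi k|\le\pi$, $k\to\pm\infty$, for each $f$. Put $\phi(\theta)=5(1-\theta)\sum_k\gamma_k\e^{-2\pi\ii k\theta}$. Then
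$$
\re\eps(\ii\xi)=5\sum_j\gamma_j\frac{1-\cos(\xi-2\pi j)}{(\xi-2\pi j)^2}\ge\gamma_k\qquad\text{for }|\xi-2\pi k|\le\pi .
$$
By the Poisson formula $\re\eps>0$ in $\overline{\Cset}_-$, so $\eps$ is outer. The functions $f^\flat/\eps^r$ are thus bounded and tend to zero along the axis, which implies that they lie in $\cH_0$. The Poisson formula also gives $\re\eps\ge c_R\gamma_k$, $c_R>0$, on the sets in the last assertion, and it remains to multiply $\eps$ by a constant.
\end{proof}

In particular, finitely many majorants always belong to $\eps\cH_0$ for one common majorant $\eps$.

\section{An affine space containing the characteristic determinants}

Let $a_1,\dots,a_n$ be the monic invariant polynomials of $A$, numbered so that $a_{r+1}$ divides $a_r$. Thus $a_1$ is the minimal polynomial. Let $s$ be the number of nonconstant $a_r$. For $0\le r\le n$ put
$$
N_r=\deg a_1+\dots+\deg a_r,\qquad Q_r=a_{r+1}\cdots a_n,\qquad q_r(w)=w^{n-N_r}Q_r(1/w).
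$$
Then $Q_r(t)$ is the greatest common divisor of the minors of order $n-r$ of $tI-A$, and $q_0(w)=\det(I-wA)$. We have $N_r\ge r$, and $N_r=n$, $Q_r=q_r=1$ for $r\ge s$.

For an $n\times n$ matrix $X$, consider the part of degree $r$ in $X$ of $\det(tI-A-X)$, and the part of degree $r-1$ of any cofactor of $tI-A-X$. Both are linear combinations of minors of $X$ multiplied by minors of order $n-r$ of $tI-A$. Therefore
\begin{align}
\det(tI-A-X)&=Q_0(t)+\sum_{r=1}^nQ_r(t)R_r(t,X),\label{det}\\
\adj(tI-A-X)&=\sum_{r=1}^nQ_r(t)P_r(t,X),\label{adj}
\end{align}
where the polynomials $R_r$ and $P_r$ are homogeneous in $X$, of degrees $r$ and $r-1$, and have degree at most $N_r-r$ in $t$. Applying \eqref{det} to \eqref{Delta}, we get
$$
\det\Delta=\lambda^nq_0(\e^{-\lambda})+\sum_{r=1}^nq_r(\e^{-\lambda})f_r,\qquad
f_r=\lambda^{n-r}\e^{-(N_r-r)\lambda}R_r(\e^\lambda,K).
$$
Here $f_r\in E^{2/r}_{n,N_r}$, and for $r>s$ this space is contained in $E^{2/s}_{n,n}$. So $\det\Delta$ belongs to the affine space
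\begin{equation}\label{class}
\fD(A)=\lambda^n\det(I-\e^{-\lambda}A)+\sum_{r=1}^sq_r(\e^{-\lambda})\,E^{2/r}_{n,N_r}.
\end{equation}

Every $f\in\fD(A)$ satisfies
\begin{equation}\label{rough}
f-\lambda^nq_0(\e^{-\lambda})\in E^2_{n,n}.
\end{equation}
Such an $f$ has exponential type, and $f(\lambda)\sim\lambda^n$ as $\lambda\to+\infty$. By Hadamard's theorem it is determined by its zeros, so assigning a spectrum and assigning a determinant are the same problem. Also, $f$ determines $q_0$, since $\lambda^{-n}f-q_0(\e^{-\lambda})\to0$ along the imaginary axis.

For real $c$, the substitution $\lambda\mapsto\lambda+c$ maps the matrices \eqref{Delta} onto those with neutral term $\e^{-c}A$, and preserves $\cL$ and \eqref{rank}. It maps $\fD(A)$ onto $\fD(\e^{-c}A)$, because $((\lambda+c)^n-\lambda^n)q_0(\e^{-\lambda})\in q_1(\e^{-\lambda})E^2_{n,N_1}$ for every $A$. The theorems of Section~\ref{sec:main} are invariant under this substitution. In all proofs and auxiliary statements we may and do assume that
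\begin{equation}\label{small}
|\mu|<\e^{-2}\quad\text{for every eigenvalue $\mu$ of }A .
\end{equation}

With a majorant $\eps$ we associate the ideal
\begin{equation}\label{ideal}
\cI_\eps(A)=\sum_{r=0}^n\eps^rQ_r(\e^\lambda)H^\infty=\sum_{r=0}^n\eps^rQ_r(\tau)H^\infty .
\end{equation}
To see that the two sums agree, note that $\tau-\e^\lambda=2\e^\lambda/(\lambda-1)\in\eps H^\infty$, so $a_j(\tau)-a_j(\e^\lambda)\in\eps H^\infty$. Now expand the product $a_{r+1}\cdots a_n$, and observe that after any $i$ factors are omitted the rest is divisible by $Q_{r+i}$. This gives both inclusions. Clearly $\cI_{\eps_1}(A)\subset\cI_\eps(A)$ if $\eps_1\in\eps H^\infty$.

Let $\fD_*(A)$ be the set of functions $f$ which satisfy \eqref{rough} and for which $\omega^{-n}f\in\cI_\eps(A)$ with some majorant $\eps$. If $f\in\fD(A)$ has the components $f_r\in E^{2/r}_{n,N_r}$, then
\begin{equation}\label{flat}
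\omega^{-n}f=\Big(\frac{\lambda}{\lambda-1}\Big)^nQ_0(\e^\lambda)+\sum_{r=1}^sQ_r(\e^\lambda)f_r^\flat ,
\end{equation}
and Lemma~\ref{lem:majorant} shows that $f\in\fD_*(A)$. We have proved the following statement.

\begin{proposition}\label{prop:inclusion}
Every characteristic determinant with neutral term $A$ belongs to $\fD(A)$, and $\fD(A)\subset\fD_*(A)$.
\end{proposition}

\section{A linear equation for the feedback}

We now show that under \eqref{rank} every element of $\fD_*(A)$ can be assigned. The first lemma is a form of Heymann's construction in which the lengths of the chains are the degrees of the invariant polynomials.

\begin{lemma}\label{lem:heymann}
Let the pair $(A,B)$ be controllable. There are a basis $e_1,\dots,e_n$ with $e_1\in\Ran B$ and a matrix $J$ with $\Ran J\subset\Ran B$ which have the following property. For each $x\in\Cset$, the matrix of $A+xJ$ in this basis vanishes below the first subdiagonal, and its $(j+1,j)$ entry equals $x$ for $j=N_1,\dots,N_{s-1}$ and equals $1$ for the other $j$.
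\end{lemma}

\begin{proof}
For each root $\mu$ of $a_1$, the value of the polynomial $a_1(t)/(t-\mu)$ at $A$ is a nonzero matrix commuting with $A$. By controllability it does not vanish on $\Ran B$. So any $b_1\in\Ran B$ outside a finite union of proper subspaces has minimal polynomial $a_1$. The cyclic subspace of such a vector has an invariant complement. The operator induced on the quotient therefore has the nonconstant invariant polynomials $a_2,\dots,a_s$, and the induced pair is controllable. Repeating the argument, we find $b_1,\dots,b_s\in\Ran B$ such that the vectors
$$
e_{N_{r-1}+i}=A^{i-1}b_r,\qquad 1\le i\le\deg a_r,\quad 1\le r\le s,
$$
form a basis, and the span of $e_1,\dots,e_{N_r}$ is invariant for each $r$. Put $Je_{N_r}=b_{r+1}$ for $1\le r<s$, and $Je_j=0$ for the other $j$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $\Gamma$ be an entire $n\times n$ matrix with $\rank\,(\Gamma(\lambda),B)=n$ for all $\lambda$, and let $0\ne b\in\Cset^n$. Then, for almost every $G\in\Cset^{m\times n}$, we have $\rank\,(\Gamma(\lambda)-BG,\,b)=n$ for all $\lambda$.
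\end{lemma}

\begin{proof}
The case $n=1$ is trivial. If $G$ is exceptional, there are $\lambda$ and a nonzero row $\eta$ with $\eta b=0$ and $\eta BG=\eta\Gamma(\lambda)$. By the hypothesis, $\eta B\neq0$. The pairs $(\lambda,[\eta])$ with $\eta b=0$, $\eta B\ne0$ form an open subset of $\Cset\times\mathbb{P}^{n-2}$. For each of them the equation $\eta BG=\eta\Gamma(\lambda)$ imposes $n$ independent affine conditions on $G$. So the triples $(\lambda,[\eta],G)$ form a complex manifold of dimension $mn-1$, possibly empty, and its projection to $\Cset^{m\times n}$ has measure zero.
\end{proof}

In the rest of this section $(A,B)$ is controllable and we use the basis of Lemma~\ref{lem:heymann}. For a majorant $\eps$, define a column $\psi=(\psi_j)_{j=1}^n$ by
$$
\psi_j=\eps^{r-1}\tau^{N_r-j}Q_r(\tau),\qquad N_{r-1}<j\le N_r,\quad 1\le r\le s .
$$
In particular, $\psi_{N_r}=\eps^{r-1}Q_r(\tau)$ and $\psi_n=\eps^{s-1}$.

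\begin{lemma}\label{lem:cofactor}
Let $M=\tau I-A-\eps(J+Y)$, where $Y\in\cH_0^{n\times n}$, and let $v=(\adj M)e_1$. Then
\begin{equation}\label{v}
v=U\psi+\sum_{r=1}^s\psi_{N_r}\rho_r,
\end{equation}
where $U$ is a constant invertible matrix and $\rho_r\in\cH_0^n$.
\end{lemma}

\begin{proof}
By \eqref{adj}, $v=\sum_{i=1}^n\eps^{i-1}Q_i(\tau)P_i(\tau,J+Y)e_1$. If we drop the terms with $i>s$ and replace $J+Y$ by $J$, the error has the form of the last sum in \eqref{v}. Denote by $p_{ij}(t)$ the $j$-th component of $P_i(t,J)e_1$, and let $N_{r-1}<j\le N_r$.

By Lemma~\ref{lem:heymann}, deleting the first row and the $j$-th column of $tI-A-xJ$ leaves a block triangular matrix. The corresponding cofactor is the product of the first $j-1$ subdiagonal entries of $A+xJ$ and the last principal minor of order $n-j$ of $tI-A-xJ$. Thus
$$
\sum_{i=1}^nx^{i-1}Q_i(t)p_{ij}(t)=x^{r-1}\chi_j(t,x),
$$
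where $\chi_j$ is monic of degree $n-j$ in $t$. It follows that $p_{ij}=0$ for $i<r$, and that $p_{rj}$ is monic of degree $N_r-j$. So the term with $i=r$ equals $\psi_j$ plus a linear combination of $\psi_{j+1},\dots,\psi_{N_r}$.

For $r<i\le s$, divide $p_{ij}$ by $a_i$. The remainder contributes a linear combination of $\psi_{N_{i-1}+1},\dots,\psi_{N_i}$. The quotient contributes $\eps\psi_{N_{i-1}}$ multiplied by a polynomial in $\tau$, which belongs to $\psi_{N_{i-1}}\cH_0$. We obtain \eqref{v} with a triangular matrix $U$ having ones on the diagonal.
\end{proof}

\begin{lemma}\label{lem:division}
For every row $\kappa\in\cK_1^{1\times n}$ we have $\kappa\psi\in\cK_n$. There is a bounded linear operator $S:(H^2)^s\to\cK_1^{1\times n}$ such that
$$
\sum_{r=1}^s\psi_{N_r}u_r=S(u_1,\dots,u_s)\,\psi
$$
whenever the left-hand side belongs to $\cK_n$.
\end{lemma}

\begin{proof}
If $N_{r-1}<j\le N_r$, then $j\ge r$, and $\psi_j$ is a polynomial in $\eps,\tau$ of total degree $n-1-(j-r)\le n-1$. Since $\omega,\omega\tau,\omega\eps\in E^\infty_{1,1}$, we get $\omega^n\kappa\psi\in E^2_{n,n}$. The first assertion follows from \eqref{Kd}.

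The decomposition $H^2=\bigoplus_{j\ge0}\tau^j\cK_1$ identifies $H^2$ with the $\cK_1$-valued Hardy space of the unit disc. The function $\tau$ becomes the independent variable, and $\cK_d$ becomes the space of polynomials of degree less than $d$. If a polynomial $a$ of degree $d$ has all its zeros in the open unit disc, division with remainder gives the direct sum
\begin{equation}\label{sum}
H^2=\cK_d\dotplus a(\tau)H^2,
\end{equation}
and the quotient and the remainder depend boundedly on the dividend. By \eqref{small} this applies to all $a_r$ and to $Q_0$.

We proceed with $r=s,s-1,\dots,1$. Write
$$
u_r=\sum_{N_{r-1}<j\le N_r}\tau^{N_r-j}\kappa_j+a_r(\tau)u',\qquad\kappa_j\in\cK_1,\quad u'\in H^2 .
$$
If $r>1$, then $\psi_{N_r}a_r(\tau)u'=\psi_{N_{r-1}}\eps u'$, and we add $\eps u'$ to $u_{r-1}$ before the next step. This defines a bounded operator $S(u_1,\dots,u_s)=\kappa$. For the original $u_r$ it satisfies
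$$
\sum_r\psi_{N_r}u_r-\kappa\psi\in Q_0(\tau)H^2 .
$$
If the sum belongs to $\cK_n$, then so does this difference, and it vanishes by \eqref{sum} with $a=Q_0$.
\end{proof}

\begin{proposition}\label{prop:assign}
If \eqref{rank} holds, then for every $f\in\fD_*(A)$ there is $F\in\cL^{m\times n}$ such that $\det(\Delta-BF)=f$.
\end{proposition}

\begin{proof}
\emph{Step 1: a preliminary feedback.} By Lemma~\ref{lem:majorant}, choose a majorant $\eps$ such that $\omega^{-n}f\in\cI_\eps(A)$ and the entries of the matrix $K_1$ from \eqref{Delta1} lie in $\eps\cH_0$. Apply Lemma~\ref{lem:generic} to $\Gamma=\Delta-\omega\eps J$ and $b=e_1$. We obtain a constant matrix $G$ such that $\Delta_1=\Delta-\omega\eps J-BG$ satisfies
\begin{equation}\label{rank1}
\rank\,(\Delta_1(\lambda),e_1)=n,\qquad\lambda\in\Cset .
\end{equation}
Since $\omega\eps\in\cL$ and $\Ran J\subset\Ran B$, the matrix $\Delta_1$ is obtained from $\Delta$ by a regular feedback. Moreover, $\Delta_1=\omega M$, where $M$ is as in Lemma~\ref{lem:cofactor} with $Y=(K_1+\omega^{-1}BG)/\eps$.

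For $\kappa\in\cK_1^{1\times n}$, the matrix $\Delta_1-\omega e_1\kappa$ is also obtained by a regular feedback, and its determinant is $\omega^n(\det M-\kappa v)$. It suffices to solve the linear equation
\begin{equation}\label{linear}
\kappa v=g,\qquad g=\det M-\omega^{-n}f .
\end{equation}

\emph{Step 2: reduction to a Fredholm equation.} Both $\det\Delta_1$ and $f$ satisfy \eqref{rough}, so $g\in\cK_n$. By \eqref{det} we have $\det M\in\cI_\eps(A)$. Hence $g=\sum_{r=0}^n\eps^rQ_r(\tau)h_r$ with $h_r\in H^\infty$. Here $h_0\in H^2$, because $g,\eps\in H^2$ and $|Q_0(\tau)|$ is bounded below on the axis. Since $Q_0=a_1Q_1$, it follows that $g=\sum_{r=1}^s\psi_{N_r}u_r$ with $u_r\in H^2$. By Lemma~\ref{lem:division},
$$
g=\kappa_g\psi\qquad\text{for some }\kappa_g\in\cK_1^{1\times n}.
$$

Next, $\omega^n\kappa v=(\omega\kappa)(\adj\Delta_1)e_1\in E^2_{n,n}$, so $\kappa v-\kappa U\psi\in\cK_n$. By \eqref{v} and Lemma~\ref{lem:division},
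$$
\kappa v=(W\kappa)\psi,\qquad\text{where}\quad W\kappa=\kappa U+S(\kappa\rho_1,\dots,\kappa\rho_s).
$$
Multiplication by $\rho\in\cH_0$ is compact from $\cK_1$ to $H^2$. Indeed, by \eqref{K1} a weakly null sequence in $\cK_1$ tends to zero pointwise and boundedly on the axis, and hence in $L_2$ on every finite interval, while $\rho$ is small outside a large interval. So $W$ is the sum of an invertible and a compact operator on $\cK_1^{1\times n}$. If $W$ is injective, then $W\kappa=\kappa_g$ has a solution, which solves \eqref{linear}. It remains to prove that $\kappa v=0$ implies $\kappa=0$.

\emph{Step 3: uniqueness.} Let $\kappa v=0$, and consider the meromorphic row $\eta=\kappa M^{-1}=\omega\kappa\Delta_1^{-1}$. We have $\eta e_1=\kappa v/\det M=0$, so
$$
\eta\,(\Delta_1,e_1)=(\omega\kappa,0).
$$
By \eqref{rank1}, $\eta$ is entire. As $\lambda\to\infty$ in $\overline{\Cset}_+$, Lemma~\ref{lem:E} gives $\lambda^{-1}\omega\kappa\to0$ and $\lambda^{-1}\Delta_1=I-\e^{-\lambda}A+o(1)$. In view of \eqref{small}, $\eta\to0$ there.

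Let $M_j$ be the matrix $M$ with its first row replaced by $e_j^T$. Then $\det M_j=v_j$, and $\eta M_j=\kappa$ because the first component of $\eta$ is zero. So the rows $v_j\eta=\kappa\adj M_j$ are bounded in $\overline{\Cset}_-$. For large $\lambda$ in this half-plane, \eqref{v} and the definition of a majorant give
$$
\|v\|\ge c\|\psi\|\ge c|\eps|^{s-1}\ge c'|\lambda|^{1-s},\qquad c,c'>0 .
$$
Thus $\eta$ grows at most polynomially in the whole plane, and is a polynomial. As it tends to zero in $\Cset_+$, we get $\eta=0$ and $\kappa=0$.
\end{proof}

\section{Description of the assignable spectra}\label{sec:main}

We return to the question of the Introduction. In the following theorems $A$ is an arbitrary $n\times n$ matrix unless the contrary is stated.

\begin{theorem}\label{th:class}
An entire function is the characteristic determinant of a system \eqref{system} with $A_{-1}=A$ if and only if it belongs to the affine space $\fD(A)$ given by \eqref{class}.
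\end{theorem}

\begin{proof}
Conditions \eqref{rank} hold when $B=I$. By Proposition~\ref{prop:assign}, every element of $\fD_*(A)$ is then a characteristic determinant. So both inclusions of Proposition~\ref{prop:inclusion} are equalities.
\end{proof}

We shall also use the other equality just obtained: under \eqref{small},
\begin{equation}\label{criterion}
\fD(A)=\fD_*(A).
\end{equation}

\begin{theorem}\label{th:feedback}
For a system \eqref{system} with $A_{-1}=A$ the following are equivalent:
\begin{enumerate}
\item[i)] the conditions \eqref{rank} of exact controllability hold;
\item[ii)] every function of $\fD(A)$ is the characteristic determinant of the closed loop system for some regular feedback \eqref{feedback}.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:inclusion} and~\ref{prop:assign} show that i) implies ii). Assume ii). Since $q_s=1$ and $1\in E^{2/s}_{n,n}$, the functions of $\fD(A)$ have no common zero. A point at which $\rank\,(\Delta(\lambda),B)<n$ would be a zero of every $\det(\Delta-BF)$. So the first condition in \eqref{rank} holds.

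Suppose that the second fails, so that $\eta A=\mu\eta$ and $\eta B=0$ for a nonzero row $\eta$. Let $\nu=\dim\ker(\mu I-A)$. For $j\ge1$ put
$$
\lambda_j=\tl_j^\mu,\quad\sigma_j=1\quad\text{if }\mu\ne0;\qquad\quad \lambda_j=-j,\quad\sigma_j=j^{-1/2}\quad\text{if }\mu=0 .
$$
In both cases $\delta_j=(\e^{\lambda_j}-\mu)/\sigma_j\to0$. The functions $\sigma_j^{-1}\e^{\lambda_j\theta}$ tend weakly to zero in $L_2(0,1)$, and their norms are bounded below. Hence the functionals
$$
\varphi_j(g)=\frac{\e^{\lambda_j}g(\lambda_j)}{\lambda_j\sigma_j},\qquad g\in\cL,
$$
tend to zero at every $g$, while their norms on the Hilbert space $\lambda E^2_{0,1}\cong L_2(0,1)$ are bounded below. With $K$ from \eqref{Delta}, put $\gamma_j=j^{-1}+|\delta_j|+\|\varphi_j(K)\|$, so that $\gamma_j\to0$.

For any feedback $F$,
$$
T_j:=\lambda_j^{-1}\e^{\lambda_j}(\Delta-BF)(\lambda_j)=\mu I-A+\sigma_j\big(\delta_jI-\varphi_j(K)-B\varphi_j(F)\big).
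$$
These matrices are bounded. We have $\eta T_j=O(\sigma_j\gamma_j)$, and $\eta'T_j=O(\sigma_j)$ for every row $\eta'$ with $\eta'A=\mu\eta'$. Therefore
\begin{equation}\label{obstruction}
\det T_j=O(\sigma_j^\nu\gamma_j).
\end{equation}

By the uniform boundedness principle there is $g\in\cL$ such that $|\varphi_j(g)|\gamma_j^{-1/\nu}\to\infty$ along a subsequence. Along it, $\delta_j=o(\varphi_j(g))$. Write $\mu I-A=S_1\diag(0_\nu,I)S_2$ with invertible $S_1$, $S_2$, and put $P=S_1\diag(I_\nu,0)S_2$. For the characteristic matrix $\Delta'=\lambda(I-\e^{-\lambda}A)+gP$ we obtain, along this subsequence,
$$
\det\big(\lambda_j^{-1}\e^{\lambda_j}\Delta'(\lambda_j)\big)=\det(S_1S_2)\,\sigma_j^\nu\varphi_j(g)^\nu(1+o(1)).
$$
This is incompatible with \eqref{obstruction}. So $\det\Delta'\in\fD(A)$ cannot be assigned, contrary to ii).
\end{proof}

\begin{remark}
If the system is real and satisfies \eqref{rank}, and the zeros of $f\in\fD(A)$ are symmetric with respect to the real axis, then the feedback can be chosen real. Indeed, $f$ is then real on the real axis, and so is the majorant constructed in Lemma~\ref{lem:majorant}. The vectors $b_r$ in Lemma~\ref{lem:heymann} can be taken real. The exceptional set in Lemma~\ref{lem:generic} is a holomorphic image of a manifold of dimension $mn-1$. It lies in countably many complex submanifolds of positive codimension, so almost every real $G$ is admissible. Finally, the solution of \eqref{linear} is unique by Step~3, and hence real.
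\end{remark}

Next we express the condition $f\in\fD(A)$ through the zeros of $f$. For an eigenvalue $\mu$ of $A$, let $n_\mu$ be its algebraic multiplicity and let $p_{\mu,1}\ge p_{\mu,2}\ge\dots$ be the sizes of its Jordan blocks, continued by zeros. Put
$$
r_\mu(j)=\min\{r:\ p_{\mu,1}+\dots+p_{\mu,r}\ge j\},\qquad j=1,\dots,n_\mu .
$$
The multiplicity of $\mu$ as a root of $Q_r$ is $o_r(\mu)=n_\mu-p_{\mu,1}-\dots-p_{\mu,r}$. Thus
\begin{equation}\label{orders}
o_r(\mu)\le n_\mu-j\quad\Longleftrightarrow\quad r\ge r_\mu(j).
\end{equation}

\begin{theorem}\label{th:roots}
Let $\det A\ne0$. A family of complex numbers, with repetitions allowed, is the spectrum of a system \eqref{system} with $A_{-1}=A$ if and only if it can be enumerated as
$$
\{\lambda_1^0,\dots,\lambda_n^0\}\cup\{\tl_k^\mu+\zeta^\mu_{k,i}:\ \mu\in\sigma(A),\ k\in\Zset,\ 1\le i\le n_\mu\}
$$
in such a way that the coefficients of the polynomials
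$$
\pi_k^\mu(\zeta)=\prod_{i=1}^{n_\mu}(\zeta-\zeta^\mu_{k,i})=\zeta^{n_\mu}+\sum_{j=1}^{n_\mu}c^\mu_{k,j}\zeta^{n_\mu-j}
$$
satisfy
\begin{equation}\label{conditions}
\sum_{k\in\Zset}|c^\mu_{k,j}|^{2/r_\mu(j)}<\infty,\qquad\mu\in\sigma(A),\quad j=1,\dots,n_\mu .
\end{equation}
Each such family can be assigned by a regular feedback to every system with $A_{-1}=A$ which satisfies \eqref{rank}.
\end{theorem}

\begin{proof}
Let $D_k^\mu$ be the discs with centers $\tl_k^\mu$ and a common radius $\delta<1$. We take $\delta$ so small that their closures are disjoint and some horizontal line misses all of them. By \eqref{small} they lie in $\re\lambda<-1$. Since $\det A\ne0$, outside the discs we have
\begin{equation}\label{sine}
|q_0(\e^{-\lambda})|\asymp\max\{1,\e^{-n\re\lambda}\}.
\end{equation}
When $\mu$ and $k$ are understood, we write $\zeta=\lambda-\tl_k^\mu$.

\emph{Necessity.} Let $f\in\fD(A)$. By \eqref{rough}, \eqref{sine} and Lemma~\ref{lem:E}, the ratio of $f$ to $\lambda^nq_0(\e^{-\lambda})$ tends to $1$ as $\lambda\to\infty$ outside the discs, however small $\delta$ is. We apply Rouch\'e's theorem to the discs and to large rectangles whose sides miss them. For $|k|>k_0$ the disc $D_k^\mu$ contains $n_\mu$ zeros of $f$, which approach its center as $k\to\pm\infty$. The number of the remaining zeros is $n+(2k_0+1)n$. Distributing these arbitrarily, we obtain an enumeration of the stated form.

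Put $h=\omega^{-n}f$. For large $|k|$ the function $\pi_k^\mu(\zeta)/h$ is holomorphic in $D^\mu_k$. It is bounded uniformly in $k$ on the boundary, and hence in the disc. Since $h\in\cI_\eps(A)$ for some majorant $\eps$,
$$
\pi_k^\mu(\zeta)=\sum_{r=0}^n\eps^r\zeta^{o_r(\mu)}g_{k,r}\qquad\text{in }D_k^\mu,
$$
with uniformly bounded holomorphic $g_{k,r}$. By \eqref{orders}, only the terms with $r\ge r_\mu(j)$ contribute to the coefficient of $\zeta^{n_\mu-j}$. Cauchy's inequality gives $|c^\mu_{k,j}|\le C\sup_{D_k^\mu}|\eps|^{r_\mu(j)}$, and \eqref{conditions} follows from Lemma~\ref{lem:E} applied to $\e^{-\lambda}\eps$.

\emph{Sufficiency.} Choose a positive $\{\beta_k\}\in\ell_2$ such that $|c^\mu_{k,j}|\le\beta_k^{r_\mu(j)}$, and put
$$
u_k^\mu(\lambda)=\sum_{j=1}^{n_\mu}\frac{c^\mu_{k,j}}{(\lambda-\tl_k^\mu)^j},\qquad
\Pi=\prod_{\mu,k}(1+u_k^\mu),\qquad
f=q_0(\e^{-\lambda})\,\Pi\,\prod_{i=1}^n(\lambda-\lambda_i^0).
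$$
Outside $D_k^\mu$ we have $|u_k^\mu|\le C\beta_k/|\lambda-\tl_k^\mu|$. By the Cauchy--Schwarz inequality, the series $\sum|u_k^\mu(\lambda)|$, taken over the discs which do not contain $\lambda$, converges uniformly in $\Cset$, is bounded, and tends to zero at infinity. So $f$ is entire, has exactly the prescribed zeros, and belongs to $E^\infty_{n,n}$.

The function $\sum_kc^\mu_{k,j}(\lambda-\tl_k^\mu)^{-j}$ is the Laplace transform of
$$
\frac{t^{j-1}}{(j-1)!}\,\e^{\tl_0^\mu t}\sum_kc^\mu_{k,j}\e^{2\pi\ii kt}\in L_2(0,\infty).
$$
Thus $\sum u_k^\mu\in L_2$ on the imaginary axis. Also $\sum|u_k^\mu|^2\in L_1\cap L_\infty$ there. For large $\lambda$ on the axis, $\ln\Pi=\sum u_k^\mu+O(\sum|u_k^\mu|^2)$. Hence $\Pi-1\in L_2$ on the axis, and $f$ satisfies \eqref{rough}.

By \eqref{criterion} it remains to find $\eps$ such that the function $h=\omega^{-n}f\in H^\infty$ lies in $\cI_\eps(A)$. By Lemma~\ref{lem:majorant}, take a majorant with $|\eps|\ge\beta_k$ in all $D_k^\mu$. In $D_k^\mu$ the function $h$ is the product of $\pi_k^\mu(\zeta)$ and a uniformly bounded holomorphic function. By \eqref{orders}, the quotient of $c^\mu_{k,j}\zeta^{n_\mu-j}$ by $\eps^rQ_r(\e^\lambda)$, where $r=r_\mu(j)$, is holomorphic and uniformly bounded there. The same holds for $\zeta^{n_\mu}/Q_0(\e^\lambda)$. Therefore, on the union of the discs,
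$$
h=\sum_{r=0}^n\eps^rQ_r(\e^\lambda)g_r
$$
with bounded holomorphic $g_r$.

There is $h_r\in H^\infty$ such that $h_r-g_r$ has a zero of order at least $n_\mu$ at every $\tl_k^\mu$. Indeed, put
$$
h_r=\sum_{\mu,k}\frac{Q_0(\e^\lambda)(\e^\lambda-\mu)}{(\lambda-\tl_k^\mu)^{n_\mu+1}}\;w^\mu_{k,r}(\lambda-\tl_k^\mu),
$$
where $w^\mu_{k,r}$ are polynomials of degree less than $n_\mu$. The fraction vanishes to the required order at all other centers. As a function of $\zeta$ it does not depend on $k$ and does not vanish at $\zeta=0$. So the $w^\mu_{k,r}$ are determined by $g_r$ and have bounded coefficients. The terms of the series are $O((1+|\lambda-\tl_k^\mu|)^{-2})$ in $\Cset_-$, and $h_r$ is bounded.

Now the quotient of $h-\sum_r\eps^rQ_r(\e^\lambda)h_r$ by $Q_0(\e^\lambda)$ is holomorphic in $\Cset_-$. It is bounded by \eqref{sine} and the maximum principle. Hence $h\in\cI_\eps(A)$ and $f\in\fD(A)$. Theorems~\ref{th:class} and~\ref{th:feedback} complete the proof.
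\end{proof}

\begin{remark}
Let $p=p_{\mu,1}$. We have $j/p\le r_\mu(j)\le j$ and $|\zeta^\mu_{k,i}|\le2\max_j|c^\mu_{k,j}|^{1/j}$. So, for each $\mu$, the condition $\{\zeta^\mu_{k,i}\}\in\ell_2$ is sufficient for \eqref{conditions}, and $\{\zeta^\mu_{k,i}\}\in\ell_{2p}$ is necessary. The polynomials $\zeta^{n_\mu-1}(\zeta-c_k)$ and $\zeta^{n_\mu-p}(\zeta^p-c_k)$ show that neither exponent can be improved. Thus, for nonsingular $A$, the quadratic closeness used in \cite{SRS} describes the spectra exactly when $A$ is diagonalizable.

In general the sizes of the deviations do not decide the matter. For one block of size $2$, the deviations $(|k|^{-1/3},-|k|^{-1/3})$, $k\ne0$, can be assigned, while $(|k|^{-1/3},0)$ cannot. If $\mu$ has $\nu$ Jordan blocks, the regular polygons $\zeta^{n_\mu}=(1+|k|)^{-\gamma}$ satisfy \eqref{conditions} if and only if $\gamma>\nu/2$.
\end{remark}

Finally we compare different neutral terms. Let primes denote the objects associated with a second $n\times n$ matrix $A'$. We write $A\preceq A'$ if $Q_0=Q_0'$ and $Q_r'$ divides $Q_r$ for every $r$. This is the dominance order on the sizes of the Jordan blocks of each eigenvalue. It is classical (see \cite{Gerstenhaber}) that $A\preceq A'$ if and only if $A$ lies in the closure of the similarity class of $A'$; the proof below uses only the definition.

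\begin{theorem}\label{th:order}
For arbitrary, possibly singular, $n\times n$ matrices the following hold.
\begin{enumerate}
\item[i)] $\fD(A)\subset\fD(A')$ if and only if $A\preceq A'$. In particular, the set of all spectra with neutral term $A$ determines $A$ up to similarity.
\item[ii)] For the spectrum $\Lambda$ of any system \eqref{system} there is a matrix $A_\Lambda$, unique up to similarity, such that $\Lambda$ is the spectrum of a system with neutral term $A$ if and only if $A_\Lambda\preceq A$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\fD(A)$ and $\fD(A')$ intersect, then $Q_0=Q_0'$, as was noted after \eqref{rough}. So we may assume \eqref{small} for both matrices. In this proof polynomials are evaluated at $\e^\lambda$.

i) If $A\preceq A'$, then $\cI_\eps(A)\subset\cI_\eps(A')$, and \eqref{criterion} gives the inclusion. Conversely, let $\fD(A)\subset\fD(A')$, and suppose that $\nu:=o_r(\mu)<o'_r(\mu)$ for some $\mu$ and $r\ge1$. Choose $\alpha$ with $1/2<\alpha<(r+1)/(2r)$ and put
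$$
\eps_0(\lambda)=\int_0^1\theta^{\alpha-1}\e^{\lambda\theta}\dd\theta=\Gamma(\alpha)(-\lambda)^{-\alpha}+O(|\lambda|^{-1}),\qquad\lambda\in\Cset_- .
$$
The function $f_r=(\lambda-1)^n\e^{-N_r\lambda}\eps_0^r$ lies in $E^{2/r}_{n,N_r}$, so $\lambda^nq_0(\e^{-\lambda})+q_r(\e^{-\lambda})f_r$ belongs to $\fD(A)\subset\fD_*(A')$. Dividing by $\omega^n$ as in \eqref{flat}, we get $\eps_0^rQ_r\in\cI_\eps(A')$ for some majorant $\eps$. Hence
\begin{equation}\label{separate}
\eps_0^rQ_r=Q_r'h_1+\eps^{r+1}h_2,\qquad h_1,h_2\in H^\infty .
\end{equation}
If $\mu\ne0$, take the derivative of order $\nu$ at $\tl_k^\mu$. Cauchy's inequality and Lemma~\ref{lem:E} give $\{\eps_0(\tl_k^\mu)^r\}\in\ell_{2/(r+1)}$, which is false because $2\alpha r<r+1$. If $\mu=0$, multiply \eqref{separate} by $\e^{-\nu\lambda}$. The last term then still belongs to $H^\infty$, and by \eqref{outer} it belongs to $\eps^{r+1}H^\infty$. Since $\eps(-\xi)=O(\xi^{-1/2})$ as $\xi\to+\infty$, we get $\xi^{-\alpha r}=O(\e^{-\xi}+\xi^{-(r+1)/2})$, which is false for the same reason.

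ii) Let $Q''_r$ be the least common multiple of $Q_r$ and $Q_r'$. The sequences $r\mapsto o_r(\mu)$ which correspond to Jordan structures are exactly the convex nonincreasing integer sequences going from $n_\mu$ to $0$. The maximum of two such sequences is again one of them. So the $Q''_r$ belong to a matrix $A''$, which is the greatest lower bound of $A$ and $A'$. We claim that
\begin{equation}\label{meet}
\fD(A)\cap\fD(A')\subset\fD(A'').
\end{equation}
By \eqref{criterion}, after passing to a common majorant, it is enough to prove the corresponding inclusion for the ideals \eqref{ideal}.

Put $\cI_j=\sum_{r=j}^n\eps^{r-j}Q_rH^\infty$, and define $\cI_j'$, $\cI_j''$ in the same way. We show that $\cI_j\cap\cI'_j\subset\cI''_j$ by descending induction, the case $j=n$ being trivial. Let
$$
h=Q_jg+\eps h_1=Q_j'g'+\eps h_1',\qquad g,g'\in H^\infty,\quad h_1\in\cI_{j+1},\quad h_1'\in\cI'_{j+1}.
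$$
Write $Q_j=Du$, $Q'_j=Du'$ with coprime $u,u'$, and choose polynomials $b,b'$ such that $bu+b'u'=1$. Since $|D|$ is bounded below on the axis, \eqref{outer} gives $ug\equiv u'g'$ modulo $\eps H^\infty$. For $g''=bg'+b'g$ it follows that $u'g''\equiv g$ and $ug''\equiv g'$. As $Q''_j=Q_ju'=Q'_ju$, we obtain
$$
\frac{h-Q_j''g''}{\eps}=Q_j\frac{g-u'g''}{\eps}+h_1=Q_j'\frac{g'-ug''}{\eps}+h_1'\in\cI_{j+1}\cap\cI'_{j+1}\subset\cI''_{j+1}.
$$
Thus $h\in\cI''_j$, and \eqref{meet} is proved.

The matrices compatible with $\Lambda$ have the same characteristic polynomial, so they form finitely many similarity classes. By \eqref{meet}, their greatest lower bound $A_\Lambda$ is compatible with $\Lambda$, and by i) so is every $A\succeq A_\Lambda$. Uniqueness holds because $\preceq$ is a partial order on similarity classes.
\end{proof}

\section{Conclusion}

For systems \eqref{system} with square integrable kernels, the possible spectra are governed by the invariant polynomials of $A_{-1}$. Under the rank conditions \eqref{rank}, regular feedback reaches all of them, so the set of assignable spectra does not depend on the kernels, on $B$ or on the controllability indices. For singular $A_{-1}$ our description is given through the characteristic determinant, and for nonsingular $A_{-1}$ also through its roots. We have not determined which eigenvectors and Jordan chains a feedback can assign together with a given spectrum.

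\end{document}
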